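# Worst-case efficiency of full matching with restrictions, for tests of an additive effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full matching is often restricted so that no subject is matched to more than $K$ others. When each treated subject has unlimited exact matches of its own, using $K$ of them has efficiency $K/(K+1)$. In actual studies matches are inexact, subjects compete for partners, and unmatched analyses may re-use subjects at will. One would expect the restriction to cost more there.

This paper shows that the worst case is no worse precisely when $K\le4$. We test an additive treatment effect against an alternative of stated size, assuming a Lipschitz regression function and normal errors of known, common variance. A match may omit subjects from either group, and is judged by the power that its within-set discrepancies guarantee to a weighted sum of within-set mean differences. For $K\le4$, every sample admits a restricted full match, computable in polynomial time, with efficiency at least $K/(K+1)$ relative to the minimax test. The bound is sharp, and it fails for every $K\ge5$. Without restrictions, the worst-case efficiency lies between $5/6$ and $(2+\sqrt2)/4<6/7$. If one match must serve for all effect sizes, the best guarantee is exactly $1/4$, and greedy pair matching attains it.

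Key words: matched sampling, minimax test, network flow, observational study, relative efficiency, subclassification

## 1 Introduction

A full match sorts subjects into disjoint sets, each containing one treated subject and one or more controls, or the reverse. Rosenbaum (1991) showed that no other subclassification makes subjects more alike within sets. Since lopsided sets give imprecise comparisons, Hansen (2004) restricted their ratios of controls to treated subjects. Hansen and Klopfer (2006) gave a network flow algorithm minimizing net discrepancy under such restrictions.

Their algorithm settles which match is closest, given the restrictions. It leaves open how much has been lost by accepting them. We ask: *if no subject may be matched to more than $K$ others, what fraction of the sample's information can one be sure to retain?*

### 1.1 What should a restriction be expected to cost?

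The classical answer is $K/(K+1)$, the efficiency of $K$ exactly matched controls relative to infinitely many (Ury 1975). That calculation involves no bias and no competition for partners.

Competition has a cost of its own. Suppose four subjects lie along a line, in the order control, treated, control, treated, with the middle two closest. A match can make the middle comparison or the two outer ones, but not all three. An analysis that re-uses subjects can make all three, and §3.4 shows that matching may then lose over 14% of the information, whatever $K$ is.

Our main result, Theorem 1, is that for $K\le4$ these two losses never combine to bring efficiency below $K/(K+1)$, whereas for every $K\ge5$ they can. The worst case for unrestricted full matching is at least as good as having five exact controls, and worse than having six. These statements hold in the normal, additive-effect model of §2, with no condition on sample size, dimension or overlap. The match may depend on the effect size to be detected, and it may leave out treated subjects as well as controls. Theorem 2 treats matches that may not depend on the effect size.

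### 1.2 Relation to earlier work

Our benchmark comes from the theory of Donoho (1994), which Armstrong and Kolesár (2021) apply to average treatment effects under Lipschitz conditions. Kallus (2020) also derives optimal weights, and shows by example that pair matching can lie off the bias-variance frontier. These optimal procedures re-use subjects. Armstrong and Kolesár show that nearest-neighbor matching *with replacement* is optimal when the Lipschitz constant is large enough.

Work on matching without replacement has addressed consistency and validity in large samples (Sävje 2022; Guo and Rothenhäusler 2023; Jin 2026). We know of no published bound on the minimax efficiency of restricted full matching, or of pair matching, that holds for every configuration of covariates.

## 2 Matched tests among all tests

### 2.1 A common measure of information

Let $T$ and $C$ be finite treatment and control groups, with discrepancies $M[t,c]\in[0,\infty]$. An infinite discrepancy forbids a pair. A *star* consists of a center from one group and $k\ge1$ leaves from the other, each permitted to be matched to the center. A *full match* is a collection of disjoint stars. It is *$K$-restricted* if every star has $k\le K$; in Hansen and Klopfer's terms, `max.controls` is $K$ and `min.controls` is $1/K$. We allow $K=\infty$, and write $h_k=k/(k+1)$.

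With covariates and treatment indicators $Z_i$ held fixed, suppose that
$$Y_i=\mu_i+\tau Z_i+\sigma\varepsilon_i,\qquad |\mu_t-\mu_c|\le M[t,c],$$
where the $\varepsilon_i$ are independent standard normal and $\sigma$ is known. In the *metric case*, $M[t,c]=d(X_t,X_c)$ for a metric $d$, and $\mu_i=\mu(X_i)$ for an unknown 1-Lipschitz function $\mu$. We test $\tau\le0$ against $\tau\ge\theta>0$, at level $\alpha$. The *gain* of a pair is
$$g_{tc}=\theta-2M[t,c].$$

Given weights $\pi_{tc}\ge0$ on permitted pairs, not all zero, let $y_v(\pi)$ be the total weight of the pairs containing subject $v$. The statistic $\sum\pi_{tc}(Y_t-Y_c)$ has variance $\sigma^2\|y(\pi)\|^2$. Its mean is at most $\sum\pi_{tc}M[t,c]$ under the null hypothesis, and at least $\sum\pi_{tc}(\theta-M[t,c])$ under the alternative.

Reject when the statistic exceeds the first bound by $z_{1-\alpha}$ standard deviations. Provided $\sum\pi_{tc}g_{tc}\ge0$, this guarantees power $\Phi(\sqrt I/\sigma-z_{1-\alpha})$, where
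$$I=\Big(\sum\pi_{tc}g_{tc}\Big)_+^2\Big/\|y(\pi)\|^2 .$$
Call $I$ the *information* of $\pi$, and let $I^*$ be its maximum over $\pi$. We assume that some gain is positive, so that $I^*>0$.

A matched analysis takes a weighted sum of within-set differences of means. Thus $\pi$ is constant on each star and zero elsewhere. Let a star $S$ have $k$ leaves and mean gain $\bar g_S$. Giving it total weight $w$ contributes $w\bar g_S$ to $\sum\pi_{tc} g_{tc}$ and $w^2/h_k$ to $\|y(\pi)\|^2$. By the Cauchy–Schwarz inequality, the best weights give a full match $f$ the information
$$I(f)=\sum_{S\in f}\operatorname{val}(S),\qquad \operatorname{val}(S)=h_k(\bar g_S)_+^2 .$$
The *efficiency* of $f$ is $I(f)/I^*$. We study
$$e_K=\inf_{T,C,M,\theta}\ \max\{I(f)/I^*: f\text{ is }K\text{-restricted}\}.$$

### 2.2 The benchmark

A *cover* of a set of pairs is a vector $y$ with $y_t+y_c\ge g_{tc}$ for each pair in the set. Let $y^*$ be the cover, of least Euclidean norm, of all pairs with positive gain.

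**Lemma 1** *$I^*=\|y^*\|^2$. Moreover, there is a forest $H$ of pairs with positive gain such that every cover $y$ of $H$ has $\|y\|^2\ge I^*$.*

*Proof.* The Kuhn–Tucker conditions for minimizing $\|y\|^2/2$ give multipliers $\pi^*\ge0$ with $y(\pi^*)=y^*$, supported on pairs with $y_t^*+y_c^*=g_{tc}>0$. In particular $y^*\ge0$, so $y^*$ covers all pairs. Hence for every $\pi$,
$$\sum\pi_{tc}g_{tc}\le\langle y(\pi),y^*\rangle\le\|y(\pi)\|\,\|y^*\|,$$
with equality at $\pi^*$.

If the support of $\pi^*$ contains a cycle, alternately raise and lower the weights around it, by equal amounts, until one vanishes. This leaves $y(\pi^*)$ unchanged, so we may take the support to be a forest $H$. Any cover $y$ of $H$ satisfies $\|y^*\|^2=\sum\pi^*_{tc}g_{tc}\le\langle y^*,y\rangle$, whence $\|y\|\ge\|y^*\|$. □

The next lemma is an instance of the least-favorable-pair argument of Donoho (1994) and Armstrong and Kolesár (2021).

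**Lemma 2** *In the metric case, no level-$\alpha$ test has minimum power greater than $\Phi(\sqrt{I^*}/\sigma-z_{1-\alpha})$.*

*Proof.* By minimality, $y_v^*=\max\{0,\max_w(g_{vw}-y_w^*)\}$, with $w$ ranging over the other group. Put $\nu_c=y_c^*/2$ and $\nu_t=(\theta-y_t^*)/2$. Then
$$\nu_c\le\theta/2,\qquad|\nu_c-\nu_{c'}|\le d(X_c,X_{c'}),\qquad \nu_t=\min\{\theta/2,\ \min_c(\nu_c+M[t,c])\}.$$
So the 1-Lipschitz function $\nu(x)=\min\{\theta/2,\min_c(\nu_c+d(x,X_c))\}$ equals $\nu_i$ at every $X_i$. The mean vectors under $(\mu,\tau)=(\nu,0)$ and $(-\nu,\theta)$ differ by $\pm y_i^*$ in coordinate $i$. Apply the Neyman–Pearson lemma to these two distributions. □

## 3 Full matches, prices and covers

### 3.1 Prices on a forest

The following construction is Frank's (1976) algorithm for weighted independent sets in chordal graphs, specialized to stars.

**Lemma 3** *For each $K\le\infty$ there are a $K$-restricted full match $f$ and prices $p_v\ge0$ such that $\sum_vp_v=I(f)$, and $\sum_{v\in S}p_v\ge\operatorname{val}(S)$ for every star $S$ in $H$ with at most $K$ leaves.*

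*Proof.* Root each tree of $H$, and call the vertex of a star nearest the root its *top*. Visiting vertices in order of decreasing depth, set
$$p_u=\max\Big\{0,\ \max_S\Big(\operatorname{val}(S)-\sum_{v\in S\setminus\{u\}}p_v\Big)\Big\},\tag{1}$$
where $S$ ranges over stars in $H$ with top $u$ and at most $K$ leaves. This secures the inequalities. When $p_u>0$, let $S_u$ attain the maximum, so that its total price equals its value.

Now visit vertices in order of increasing depth, selecting $S_u$ whenever $p_u>0$ and $u$ is in no star already selected. Suppose $S_u$ met an earlier selection $S_w$ at a vertex $v$. Then $u$ would lie on the path from $w$ to $v$, and hence in $S_w$, a contradiction. So the selected stars are disjoint. They contain every vertex of positive price, so their values sum to $\sum_v p_v$. □

### 3.2 From prices to covers

By Lemma 1, it remains to turn the prices into a cover of $H$ with small norm. We start from numbers $x_v$ proportional to $\sqrt{p_v}$, and charge any shortfall on a pair to its more expensive member.

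Fix $u$ with $x_u>0$, and list its neighbors $v_i$ in $H$ for which $x_{v_i}\le x_u$. Write $r_i=x_{v_i}/x_u\in[0,1]$ and $g_i=g_{uv_i}/x_u>0$, and define
$$\varphi(y)=y^2+\sum_i\big[(g_i-y)_+^2-r_i^2\big]_+ .\tag{2}$$

**Lemma 4** *If each $u$ with $x_u>0$ has $\varphi(y)\le B$ for some $y\ge1$, then $I^*\le B\|x\|^2$.*

*Proof.* For each such $u$ put $y_u=yx_u$, and put $y_u=0$ if $x_u=0$. Every pair in $H$ has a member of positive price. Therefore
$$y_v'=\max\{y_v,\ \max_u(g_{uv}-y_u)\},$$
with $u$ ranging over neighbors having $x_u\ge x_v$, involves only $u$ with $x_u>0$. It defines a cover of $H$. Since $y_v\ge x_v$,
$$(y_v')^2\le y_v^2+\sum_u\big[(g_{uv}-y_u)_+^2-x_v^2\big]_+ .$$
Sum over $v$, collect the terms belonging to each $u$, and apply Lemma 1. □

### 3.3 The charge at a single subject

The next two lemmas concern (2) for any finite list of numbers $g_i>0$ and $r_i\in[0,1]$. For a set $S$ of $k$ indices, $\bar g_S$ denotes the mean of its $g_i$.

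**Lemma 5** *Let $K\le4$, and suppose that*
$$1+\sum_{i\in S}r_i^2\ge\frac9{10}\,\frac{h_k}{h_K}\,\bar g_S^2\qquad\text{whenever }1\le k=|S|\le K.\tag{3}$$
*Then $\varphi(y)\le10/9$ for some $y\ge1$.*

*Proof.* If fewer than $K$ of the numbers $g_i-r_i$ exceed 1, let $A$ index those that do, and set $y=1$. Otherwise let $A$ index the $K$ largest, and let $y>1$ be the $K$th largest. Terms of (2) outside $A$ vanish, while $a_i:=g_i-y\ge r_i$ on $A$. Summing over $A$, write $s=\sum a_i$, $q=\sum a_i^2$ and $R=\sum r_i^2$. Then
$$\varphi(y)=y^2+q-R,\qquad R\le q.$$

Since $h_K\le4/5$, condition (3) for a single index gives $g_i\le\frac43\sqrt{1+r_i^2}<2$. So for $i\in A$ we have $a_i<1$ and
$$1\le y\le\psi(a_i),\qquad\text{where }\psi(a)=\tfrac43\sqrt{1+a^2}-a .$$
The function $\psi$ decreases on $[0,1]$, with $\psi(.45)<1.02$ and $\psi(.48)<1$. Thus every $a_i<.48$.

*Case 1: $y=1$.* If $s\le1/3$, then $q\le1/9$ and we are done. Otherwise $k=|A|$ is 1, 2 or 3, and (3) gives
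$$1+R\ge G_k(s):=\tfrac98h_k(1+s/k)^2 .$$
It suffices to show $G_k(s)-q\ge8/9$. For $k=1,2,3$ respectively,
$$G_k(\tfrac13)=1,\ \tfrac{49}{48},\ \tfrac{25}{24};\qquad G_k(\tfrac12)=\tfrac{81}{64},\ \tfrac{75}{64},\ \tfrac{147}{128}.$$
So the concave function $G_k(s)-s^2$ is at least $8/9$ on $[\frac13,\frac12]$, and $q\le s^2$ settles that range. For $s\ge\frac12$, use $q\le s/2$ and $G_k'\ge9/16>1/2$.

*Case 2: $y>1$.* Now $|A|=K$, and (3) gives
$$1+R\ge.9\,(y+s/K)^2\ge.9y^2+.45ys+\tfrac9{160}s^2.\tag{4}$$
With $a=\max a_i$ we have $q\le as$, so
$$\varphi(y)\le1+\tfrac1{10}y^2+(a-.45y)s-\tfrac9{160}s^2 .$$
If $a\le.45y$, then $R\le .45ys$, so (4) forces $y^2\le10/9$ and hence $\varphi(y)\le10/9$. If $a>.45y$, then $y\le\psi(a)<1.02$, and
$$\varphi(y)\le1.10404+.03s-\tfrac9{160}s^2\le1.10804<10/9.\qquad\square$$

**Lemma 6** *Suppose that $1+\sum_{i\in S}r_i^2\ge h_{|S|}\,\bar g_S^2$ for every nonempty $S$. Then $\varphi(y)\le6/5$ for some $y\ge1$.*

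The proof of Lemma 6 uses stars of all sizes at once, and is given in the Appendix.

### 3.4 Worst-case efficiencies

**Theorem 1** *In the setting of §2.1:*

*(a) $e_K=K/(K+1)$ for $K=1,2,3,4$;*

*(b) $4/5\le e_K<K/(K+1)$ for $5\le K<\infty$;*

*(c) $5/6\le e_\infty\le(2+\sqrt2)/4$.*

*The same statements hold if the infimum defining $e_K$ is confined to the metric case.*

*Proof.* Take $f$ and $p$ from Lemma 3. For $K\le4$, put $x_v^2=.9p_v/h_K$. The price inequalities for stars centered at $u$ give (3), so Lemmas 4 and 5 yield
$$I^*\le\tfrac{10}9\|x\|^2=I(f)/h_K.$$
For $K=\infty$, put $x_v^2=p_v$; Lemmas 4 and 6 yield $I^*\le\frac65I(f)$. Since $e_K$ is nondecreasing in $K$, all the lower bounds follow.

For the upper bounds we specify some positive gains, the rest being zero. A leaf of zero gain can only lower a star's value. Each example is metric: if the largest gain is $G$, take $\theta=2G$ and $M[t,c]=G-g_{tc}/2$, and let distances within each group be $G$. All distances then lie in $[G/2,G]$, so the triangle inequality holds.

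*A single star.* Let one treated subject have $N$ controls, each with gain 1. Then $I^*\ge h_N$, while $I(f)\le h_K$ for $K$-restricted $f$. Letting $N\to\infty$ gives $e_K\le K/(K+1)$.

*A path of four subjects.* Let the successive gains be $1,\sqrt2,1$. The weights $\pi=(1,\sqrt2,1)$ have information $4/(2+\sqrt2)$. The two outer pairs together have value 1, as does the middle pair, and a triple has value $(1+\sqrt2)^2/6<1$. So $e_\infty\le(2+\sqrt2)/4<6/7$. This proves (c), and (b) for $K\ge6$.

*The case $K=5$.* Let a treated subject $t$ have gain 15 with each of $N$ controls, and gain 21 with a further control $c$. Let a second treated subject $t'$ have gain 8 with $c$. Weights $11/N$, 4 and 2 on these pairs have information $265^2/(265+121/N)$, which tends to 265. A 5-restricted match falls under one of three cases.

- If $t$ and $c$ are not matched together, then $I(f)\le\frac56\cdot225+32=219.5$.
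- If $c$ is a center with leaves $t$ and $t'$, then $I(f)=29^2/6<141$.
- If $t$ is a center with $c$ among its $k$ leaves, then $I(f)\le(15k+6)^2/\{k(k+1)\}$. For $k=1,\dots,5$ this equals $220.5,\ 216,\ 216.75,\ 217.8,\ 218.7$.

Hence $e_5\le220.5/265<5/6$. □

By Lemma 2 applied to the matched subsample, the single star limits *any* test that uses only matched subjects. So (a) does not depend on how the match is analyzed. The upper bounds in (b) and (c) concern the guarantee $I(f)$ specifically. We have not determined $e_K$ exactly for $K\ge5$.

## 4 Practical considerations

### 4.1 Choosing restrictions and finding the match

Relaxing a 4:1 restriction, even removing it, raises the worst-case efficiency from .8 to no more than .854.

Both kinds of lopsided set are needed for the guarantee. Suppose sets may contain up to $U$ controls or up to $\tilde U$ treated subjects, and $K=\min(U,\tilde U)\le4$. Theorem 1, with the single star or its mirror image, shows that the worst case is exactly $K/(K+1)$. In particular, matching with a variable number of controls guarantees $1/2$, no more than pair matching does.

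The guarantee can also be read in terms of effect size. For $\lambda\ge1$ we have $\lambda\theta-2M\ge\lambda(\theta-2M)$, so $I^*(\lambda\theta)\ge\lambda^2I^*(\theta)$. In the metric case, therefore, whatever power any test guarantees at $\theta$, some 4-restricted match guarantees at $\sqrt{5/4}\,\theta<1.12\,\theta$.

For rational data, the match of Lemma 3 can be found in polynomial time. The weights $\pi^*$ minimize $\|y(\pi)\|^2-2\sum\pi_{tc}g_{tc}$. This is a network flow problem with linear costs on treatment-control arcs and quadratic costs on source and sink arcs. Like any rational convex quadratic program, it is exactly solvable in polynomial time (Kozlov et al. 1980). Canceling cycles then gives $H$.

To evaluate (1), fix the center and $k$, and note that
$$\operatorname{val}(S)=\max_\omega\{2\omega k\bar g_S-k(k+1)\omega^2\}.$$
For given $\omega$, the best leaves other than the top are those with the largest values of $2\omega g-p$. With $n$ subjects, their ranking changes at $O(n^2)$ values of $\omega$, so only polynomially many stars need be compared.

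### 4.2 One match for all effect sizes

The match just described depends on $\theta$, or equivalently on the scale of $M$. A study with several outcomes may need one match for many values of $\theta$. *Best-first greedy matching* repeatedly pairs the least discrepant permitted pair of unmatched subjects, and makes no use of $\theta$.

**Theorem 2** *In the setting of §2.1, the best-first greedy pair match has efficiency at least $1/4$ for every $\theta$ with $I^*>0$. For each $\eta>0$ there is a metric $M$ for which every full match, restricted or not, has efficiency below $1/4+\eta$ at some $\theta$.*

*Proof.* The first part is the usual covering argument for greedy matching. Let $y_v$ be the positive part of the gain of $v$'s pair, or 0 if $v$ is unmatched. Every permitted pair has a member that was matched at no greater discrepancy, so $y$ is a cover. Thus $I^*\le\|y\|^2=4I(f)$.

For the second part, take subjects $t_0,\dots,t_N$ and $c_0,\dots,c_N$, with $N\ge3$. Set $M[t_0,c_0]=N$, and $M[t_0,c_i]=M[t_i,c_0]=N+1$ for $i\ge1$. Let all other distances be $2N$; this defines a metric.

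At $\theta=2N+1$, the only star of positive value is the pair $\{t_0,c_0\}$. A match lacking this set therefore has efficiency 0 there. At $\theta=4N$, a match containing it has $I(f)=2N^2$, whereas two stars with $N$ leaves show that $I^*\ge2h_N(2N-2)^2$. The ratio of these quantities tends to $1/4$. □

In this example, no match of all subjects that minimizes net discrepancy has $\{t_0,c_0\}$ as a set. Any match that does costs at least $2N^2+N$, while a pair match separating the two costs $2N^2+2$. The comparison holds under any restrictions that allow pairs. It also survives the addition of a stability increment to every discrepancy. Minimizing net discrepancy can thus give efficiency 0, and by this criterion Hansen and Klopfer's ranking of optimal and greedy matching is reversed.

## 5 Example: one department in a gender equity study

Hansen and Klopfer (2006, Tables 1 and 2) match six women to nine men on log grant funding. The women's values are 0, 0, 0, 0, 4.4 and 6.1. The men's are 0, 0, 0, 4.4, 5.0, 5.7, 5.9, 6.0 and 6.3. For illustration, let $M$ be the absolute difference and take $\theta=4$.

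In the order listed, $y^*$ is $12/7$ (four times), $34/15$ and $2.84$ for the women. For the men it is $16/7$ (three times), $26/15$, $8/15$, $.36$, $.76$, $.96$ and $.76$. Hence $I^*=46.13$.

Table 1: Five matches and their efficiencies at $\theta=4$. A pair of negative gain in the first match is not shown.

| Match | Unfunded faculty | Partners of the woman at 4.4 | Partners of the woman at 6.1 | $I(f)$ | Efficiency |
|---|---|---|---|---|---|
| Least net discrepancy, pairs | three pairs | 5.0 | 6.0 | 35.14 | .76 |
| Least net discrepancy, full | two pairs, one triple | 4.4, 5.0 | 5.7, 5.9, 6.0, 6.3 | 44.46 | .96 |
| $K=1$ | three pairs | 4.4 | 6.0 | 39.22 | .85 |
| $K=2$ | two pairs, one triple | 4.4 | 5.9, 6.0 | 43.79 | .95 |
| $K=3$ | two pairs, one triple | 4.4 | 5.9, 6.0, 6.3 | 44.75 | .97 |

The last three matches are well above their guarantees of $1/2$, $2/3$ and $3/4$. Computing $I^*$ also certifies, before any outcome is seen, that Hansen and Klopfer's full match gives up less than 4% of the information available to any test at this $\theta$.

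## A Proof of Lemma 6

Put $\Gamma_k=\sqrt{k(k+1)}$, $\gamma_k=\Gamma_k-\Gamma_{k-1}$ and $\delta_k=\gamma_k-1$. The sequence $\Gamma_k-k$ is concave and increases to $1/2$. So the $\delta_k$ are positive and decreasing, with sum $1/2$ and $\delta_1=\sqrt2-1$. Consequently
$$\sum\delta_k^2\le\delta_1^2+\delta_2^2+\delta_3(\tfrac12-\delta_1-\delta_2)<D:=.1736,\qquad\sum\gamma_k\delta_k<.6736 .$$

*Choice of $y$.* For $y\ge1$ write $a_i=(g_i-y)/y$ and $\rho_i=r_i/y$, and let
$$V=\{i:a_i>\rho_i\},\qquad \bar V=\{i:a_i\ge\rho_i\}.$$
For $A\subseteq\bar V$, numbered so that $a_1\ge a_2\ge\cdots$, define
$$W(A)=\sum_k\gamma_ka_k=\int_0^\infty\Gamma_{|\{i\in A:\,a_i>x\}|}\,dx .$$
Adding an index $j$ to $A$ raises $W$ by an amount between 0 and $\sqrt2a_j$.

As a function of $y$, $W(V)$ is nonincreasing, right-continuous and eventually zero, and its left limit is $W(\bar V)$. Fix the least $y\ge1$ with $W(V)\le1.32$. If $y>1$, then $W(\bar V)\ge1.32$.

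Let $\ell=1-1/y^2$. For $S\subseteq\bar V$ of size $k$, the hypothesis reads
$$1-\ell+\sum_S\rho_i^2\ge\Big(k+\sum_Sa_i\Big)^2\Big/\Gamma_k^2.\tag{5}$$
Take any $A$ with $V\subseteq A\subseteq\bar V$, and put
$$R=\sum_A\rho_i^2,\qquad \Delta=\ell+\sum_Aa_i^2-R.$$
Then $\Delta$ does not depend on $A$, and $\varphi(y)=1+\Delta/(1-\ell)$. We must show that
$$\Delta+\ell/5\le1/5.\tag{6}$$

*A summation by parts.* Apply (5) to the first $k$ members of $A$. Bounding $\sum_S\rho_i^2$ by $R$ and using $\sqrt{1+x}\le1+x/2$ gives
$$2\sum_{i\le k}(a_i-\delta_i)\le\Gamma_k(R-\ell).$$
Regard $a$ and $\delta$ as vectors of length $|A|$. For $\kappa\in[\frac12,1]$, let $\omega=\kappa a+(1-\kappa)\delta$ and $\Omega=\sum\gamma_k\omega_k$. Multiply the $k$th inequality by $\omega_k-\omega_{k+1}\ge0$, where $\omega_{|A|+1}=0$, and sum. The result is
$$\|a\|^2-\|\delta\|^2+(2\kappa-1)\|a-\delta\|^2=2\langle\omega,a-\delta\rangle\le\Omega(R-\ell).$$
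Hence
$$\Delta\le D-(2\kappa-1)\|a-\delta\|^2+(1-\Omega)(\ell-R).\tag{7}$$
When $W(A)\le1.32$, the choice $\kappa=\frac12$ gives $\Omega\le(1.32+.6736)/2<1$. If $y=1$, then $\ell=0$, and this choice with $A=V$ proves (6). Assume from now on that $y>1$.

*A bound on $\ell$.* Since $\rho_i\le1$, (5) for one index gives $a_i\le1$ on $\bar V$. Since $\rho_i\le a_i$, (5) for one and for two indices gives
$$\ell\le\tfrac12(1-a_i)^2,\qquad\ell\le\tfrac12(a_i-a_j)^2+\tfrac13(1-a_i-a_j)^2.\tag{8}$$
We claim that $\ell\le.132$. Let $a_1\ge a_2\ge\cdots$ enumerate $\bar V$.

- If $a_1\ge.487$, the first bound in (8) suffices.
- If $a_1<.487$ and $a_2\ge.19$, use the second bound. It is convex, and is below $.132$ at each corner of $[.19,.487]^2$.
- Otherwise $a_2,a_3,\dots$ are all below $.19$, and their sum exceeds $(1.32-.487\sqrt2)/\gamma_2>\frac12$. Some set $S$ of them has its sum in $[.5,.69]$. For this $S$ the right side of (5) is at least 1, so $\ell\le\sum_Sa_i^2\le.19\times.69<.132$.

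Thus $\ell/5\le.0264=\frac15-D$. If $V$ is empty, then $\Delta=\ell$ and (6) holds. If some $A$ has $1\le W(A)\le1.32$, then some $\kappa\in[\frac12,1]$ makes $\Omega=1$. In that case (7) gives $\Delta\le D$, and (6) holds again.

*The remaining case.* Now $V$ is nonempty and $W(V)<1$. As members of $\bar V\setminus V$ are added one at a time, $W$ must jump over $[1,1.32]$. Let $A$ be the set just before the jump, and $j$ the index added. Write
$$W(A)=1-w,\qquad b=a_j=\rho_j,\qquad \xi=\delta_1-a_1,$$
where $a_1$ is now the largest member of $A$. Then $0<w<\sqrt2\,b-.32$, so $.22<b\le1$. By (7) with $\kappa=1$, it suffices to prove
$$w(\ell-R)-\xi^2+\ell/5\le.0264.\tag{9}$$

Define
$$P(b)=\tfrac12(1-b)^2,\qquad Q(b)=1+b^2-\tfrac16(1+\sqrt2+b)^2,\qquad\beta=\tfrac13(1+\sqrt2+b).$$
Both $P$ and $Q$ are convex, with $Q(.22)<-.108$, $Q(.62)<-.15$ and $Q(.72)<-.118$. By (8), $\ell-R\le\ell\le P(b)$. By (5) for $S=\{1,j\}$,
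$$\ell-R\le1+b^2-\tfrac16(1+\sqrt2+b-\xi)^2\le Q(b)+\beta\xi .$$
Combine these two bounds with weights $1-\lambda$ and $\lambda$, and maximize over $\xi$, to get
$$w(\ell-R)-\xi^2\le w\big\{(1-\lambda)P(b)+\lambda Q(b)+\lambda^2\beta^2w/4\big\}.\tag{10}$$

- For $.22<b\le.62$, take $\lambda=1$. The expression in braces is at most $Q(b)+.256(\sqrt2\,b-.32)$, which is convex and negative at both endpoints. So (9) follows from $\ell\le.132$.
- For $.62\le b\le.72$, take $\lambda=\frac12$. By convexity $(P+Q)/2\le-.038$. Also $\beta^2/16<.069$, $w<.7$ and $\ell\le.0722$. By (10), the left side of (9) is at most $.7(-.038+.0483)+.0145<.022$.
- For $b\ge.72$, we have $\ell\le.0392$ and $w\le1-\sqrt2a_1=\delta_1+\sqrt2\,\xi$. The left side of (9) is at most
$$.0392(\delta_1+.2+\sqrt2\,\xi)-\xi^2\le.0392(\delta_1+.2)+\tfrac12(.0392)^2<.025 .$$

So (9) holds in every case. □
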